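\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mdeg}{mdeg}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\F}{\mat{F}}
\newcommand{\G}{\mat{G}}
\newcommand{\I}{\mat{I}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\U}{\mat{U}}
\newcommand{\z}{\mat{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
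\newcommand{\bth}{\boldsymbol{\theta}}

\title{Multilevel Probing Simulates Every Adaptive\\ Matrix-Vector Algorithm in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the data collected by a multilevel stochastic trace estimator contain essentially everything that any matrix-vector algorithm of comparable cost can learn about the spectrum of a large symmetric matrix. Consider an arbitrary adaptive algorithm that makes $q$ products with a randomly rotated copy of $\A$. Its entire transcript can be reproduced, up to small total variation error, from averaged Chebyshev moments that cost $O(q\log(q\kappa)\log^2 q)$ products with $\A$. Here $\kappa$ measures how unevenly the eigenvalues fill their interval, and the dimension must exceed $\kappa$ times a fixed power of $q$. Every matrix meets these conditions after it is padded with polynomially many known eigenvalues. The levels and sample sizes depend only on $q$ and $\kappa$. The known reduction of adaptive algorithms to block Krylov methods costs order $q^2$ products. We also prove that our overhead is optimal up to a factor $O(\log^3 q)$ when $\log\kappa\le q$, and that the quadratic cost cannot be avoided for unrestricted spectra.
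\end{abstract}

\section{Introduction}
Let $\A\in\R^{d\times d}$ be a symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_d\in[-1,1]$, available only through matrix-vector products (matvecs). We want to learn something about its spectrum. The standard example is a spectral sum
\begin{equation}\label{eq:sum}
  \tr f(\A)=\sum_{i=1}^d f(\lambda_i),
\end{equation}
but the target could also be a quantile, a ratio of norms, the spectral density, or the outcome of a hypothesis test.

Hallman and Troester \cite{HT} estimate \eqref{eq:sum} by a multilevel method. Many random probes are spent on the low-degree part of a polynomial approximation to $f$, and few on the high-degree part. They optimize the levels and find that the method can improve substantially on single-level estimation. Many other uses of the same matvecs are possible. An algorithm can run block Lanczos, deflate \cite{Hutchpp,CH}, restart from a promising Ritz vector, or mix new probes into a running recurrence. One would therefore like a statement of the following kind:
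\begin{quote}
Whatever any algorithm learns about the spectrum from $q$ matvecs can also be learned from one fixed multilevel design that uses only slightly more than $q$ matvecs.
\end{quote}
We prove such a statement for large matrices, and we determine the necessary overhead up to powers of $\log q$.

\subsection{Our approach}
The closest earlier result is the reduction of Chewi, de Dios Pont, Li, Lu, and Narayanan \cite{Chewi}, which simulates $q$ adaptive queries by a block Krylov space of dimension about $q^2/2$. That space has $q$ probes and depth $q$ at the same time. It captures the limit that a budget places on polynomial degree, but not the fact that degree and sample size must share the budget. We replace it by a design with about $q/\ell$ probes of degree $\ell$ for each power of two $\ell$, up to logarithmic factors.

The proof has three parts. First, every number that a $q$-query algorithm observes is a Gaussian quadratic form described by a matrix polynomial, and all minors of this matrix polynomial have degree at most $2q$, whatever their order. Second, we use a spectral factorization on a Bernstein ellipse to show that the trace of such a matrix polynomial is close to a polynomial of low degree. This step, Theorem \ref{thm:key}, is the main new ingredient. It implies that the algorithm holds only about $q/n$ probes' worth of information on moments of degree above $n$. Third, in high dimension the observations are nearly Gaussian, and adaptive Gaussian measurements can be generated from any fixed Gaussian measurement that carries more information.

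The overhead depends logarithmically on a parameter $\kappa$ of the spectrum, and this dependence is necessary. If most eigenvalues sit at a few points, several probes can be superposed at different magnitudes and sent through a single Krylov recurrence.

\subsection{Summary of contributions}
Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} simulates every adaptive $q$-query algorithm from multilevel Chebyshev moments that cost $O(q\log(q\kappa)\log^2q)$ matvecs. It applies to each admissible spectrum separately and to every target quantity, linear or not.
\item Corollary \ref{cor:pad} extends the simulation to arbitrary spectra by padding, with overhead $O(\log(qd)\log^2q)$.
\item Corollary \ref{cor:test} gives a formula, up to logarithmic factors, for the number of matvecs needed to tell two admissible spectra apart.
\item Theorem \ref{thm:lower} shows that an overhead of order $\min\{q,\log\kappa/\log q\}$ is necessary. In particular, the quadratic cost in \cite{Chewi} is optimal for unrestricted spectra.
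\end{itemize}
The simulation has two limitations. It requires $d$ to exceed a large power of $q$. It also concerns randomly rotated inputs, so it does not constrain methods that exploit a known sparsity pattern or other information about eigenvectors.

\subsection{Outline}
Section \ref{sec:background} reviews multilevel estimation, the query model, and two classical tools. Section \ref{sec:design} defines the design and states the simulation theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:apps} contains applications and the lower bound, and Section \ref{sec:conclusion} lists open questions.

\subsection{Notation}
Matrices and vectors are set in bold, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\cP_n$ for the real polynomials of degree at most $n$, $T_j$ for the Chebyshev polynomials, and
\[
 \|p\|_\infty=\max_{|x|\le1}|p(x)|,\qquad \|p\|_{\A}^2=\sum_{i=1}^d p(\lambda_i)^2 .
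\]
A \emph{probe} is a standard Gaussian vector. Two random objects are \emph{$\delta$-close} if their laws have total variation distance at most $\delta$. The letters $c,C$ denote positive absolute constants. We assume $q\ge2$, and all arithmetic is exact.

\section{Background}\label{sec:background}

\subsection{Multilevel trace estimation}
For a probe $\z$ and a polynomial $p$, the quadratic form $\z^Tp(\A)\z$ has mean $\tr p(\A)$ and variance $2\|p\|_{\A}^2$. Averaging such forms is the Gaussian version of Hutchinson's method \cite{Hutchinson}. The moments $\z^TT_j(\A)\z$ for $0\le j\le\ell$ can all be computed with $\lceil \ell/2\rceil$ matvecs \cite{Hallman}.

Following the multilevel Monte Carlo method \cite{Giles}, the estimator of \cite{HT} fixes degrees $-1=\ell_0<\ell_1<\dots<\ell_L$. It estimates the terms of degree $\ell_{k-1}<j\le\ell_k$ with $m_k$ probes, drawn independently for each level $k$. Our design has this form, with Gaussian probes in place of Rademacher vectors.

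\subsection{Adaptive algorithms and Krylov designs}
A \emph{$q$-query algorithm} with input $\mat{B}$ chooses vectors $\mat{v}_1,\dots,\mat{v}_q$ and receives $\mat{B}\mat{v}_1,\dots,\mat{B}\mat{v}_q$. Each $\mat{v}_t$ may be any measurable function of the earlier answers and of internal randomness. The \emph{transcript} consists of the queries, the answers, and the output. By the \emph{transcript on rotated $\A$} we mean the transcript for $\mat{B}=\U^T\A\U$, where $\U$ is Haar distributed on the orthogonal group. An algorithm that answers a question about eigenvalues regardless of the eigenvectors must in particular succeed on rotated $\A$.

A \emph{Krylov design} with depths $n_1,\dots,n_K\ge1$ draws independent probes $\z_i$ and computes $\mat{B}^j\z_i$ for $0\le j\le n_i$. Its cost is $\sum_in_i$.

\begin{theorem}[Chewi et al.\ \cite{Chewi}]\label{thm:chewi}
If $q^2<d$, the transcript of a $q$-query algorithm on rotated $\A$ can be generated, without further access to the matrix, from the vectors $\mat{B}^j\z_i$ with $i+j\le q+1$.
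\end{theorem}

This reduction and its variants underlie lower bounds for low-rank approximation \cite{BN}, linear systems \cite{DEM,CEMMU}, and spectral sums \cite{Chewi,DEM}. For example, Derezi\'nski, Epperly, and Meyer \cite{DEM} show that estimating \eqref{eq:sum} takes $\Omega(n)$ matvecs when $f$ cannot be approximated in degree $n$. Musco et al.\ \cite{MMSUW} bound adaptive algorithms on very large matrices in terms of low-order moments. These arguments limit the degree that an algorithm can reach. The sample size is understood for $f(x)=x$, where Wimmer, Wu, and Zhang \cite{WWZ} show that adaptive quadratic-form queries do not beat the Gaussian estimator asymptotically. Our reduction accounts for degree and sample size together.

\subsection{Approximation and factorization on an ellipse}
For $\rho>1$, let $\Omega_\rho$ be the open region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

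\begin{theorem}[Bernstein; see \cite{Trefethen,Walsh}]\label{thm:bern}
A complex polynomial $p$ of degree at most $\nu$ satisfies $|p|\le\rho^\nu\|p\|_\infty$ on $\overline{\Omega}_\rho$. If $g$ is analytic and $|g|\le M$ in $\Omega_\rho$, then its degree-$n$ Chebyshev truncation $p$ satisfies $\|g-p\|_\infty\le 2M\rho^{-n}/(\rho-1)$.
\end{theorem}

\begin{theorem}[Wiener/Masani \cite{WM}]\label{thm:wm}
Let $\mat{W}\succeq\I$ be a continuous Hermitian matrix function on $\partial\Omega_\rho$. There is a matrix function $\mat{O}$ such that $\mat{O}$ and $\mat{O}^{-1}$ are bounded and analytic in $\Omega_\rho$ and $\mat{O}\mat{O}^*=\mat{W}$ almost everywhere on $\partial\Omega_\rho$.
\end{theorem}

Theorem \ref{thm:wm} is usually stated on the disk and carries over by a conformal map. The function $\mat{O}$ is the outer factor. It and its inverse are bounded because $\mat{W}$ and $\mat{W}^{-1}$ are.

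\section{A universal multilevel design}\label{sec:design}

\subsection{Spread spectra}
Our one assumption on the spectrum is that a polynomial cannot be very small at the eigenvalues while being large between them.

\begin{definition}
A symmetric matrix $\A\in\R^{d\times d}$ is \emph{$(q,\kappa)$-spread} if $\|\A\|_2\le1$ and
\begin{equation}\label{eq:spread}
 \|p\|_\infty^2\le\frac{\kappa}{d}\,\|p\|_{\A}^2\qquad\text{for all }p\in\cP_{2q}.
\end{equation}
\end{definition}

Taking $p=1$ shows that $\kappa\ge1$. The cost will depend only on $\log\kappa$, so the density of eigenvalues may vary over many orders of magnitude.

\begin{example}
Expansion in Legendre polynomials gives $\|p\|_\infty^2\le\frac12(2q+1)^2\int_{-1}^1p^2\,dx$ on $\cP_{2q}$. Suppose that a sequence of matrices has spectra in $[-1,1]$ whose distributions converge to a law with density at least $\alpha>0$ on $[-1,1]$. Then for each $q$ the matrices are eventually $(q,\kappa)$-spread with $\kappa=(2q+1)^2/\alpha$.
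\end{example}

\begin{example}\label{ex:pad}
Let $\omega$ be the arcsine law. Expansion in Chebyshev polynomials and Gauss quadrature give, for $p\in\cP_{2q}$,
\[
 \|p\|_\infty^2\le(4q+1)\int p^2\,d\omega\le 2\sum_{x:\,T_{2q+1}(x)=0}p(x)^2 .
\]
Thus if $\|\A\|_2\le1$ and every zero of $T_{2q+1}$ is an eigenvalue of multiplicity at least $r$, then $\A$ is $(q,2d/r)$-spread, whatever its other eigenvalues are.
\end{example}

\subsection{Levels and cost}
Set $\beta=\log(8q^2\kappa)\ge2$ and $L=\lceil\log_2q\rceil+1$. Let $\ell_0=-1$, and for $1\le k\le L$ define
\begin{equation}\label{eq:levels}
 \ell_k=\min\{2^k,2q\},\qquad m_k=\left\lceil\frac{48L\beta q}{2^k}\right\rceil .
\end{equation}
Using independent probes, we compute the \emph{multilevel data}
\begin{align}
 &\z^TT_j(\A)\z, && 0\le j\le4q, \label{eq:pilot}\\
 &\frac1{m_k}\sum_{i=1}^{m_k}\z^{(i,k)T}T_j(\A)\z^{(i,k)}, && 0\le j\le\ell_k,\quad 1\le k\le L. \label{eq:data}
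\end{align}
The single probe in \eqref{eq:pilot} is a pilot sample. Since $2^L<4q$,
\begin{equation}\label{eq:cost}
 \sum_{k=1}^Lm_k\ell_k\le48L^2\beta q+8q\le 52L^2\beta q,
\end{equation}
so the data cost at most $27L^2\beta q$ matvecs. The probes never interact, and only a constant number of vectors needs to be stored.

\subsection{The simulation theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$ and
\begin{equation}\label{eq:dim}
 d\ge C_0\,\kappa\,q^9/\delta^3 .
\end{equation}
For every $q$-query algorithm there is a randomized map, not depending on $\A$, such that for every $(q,\kappa)$-spread $\A\in\R^{d\times d}$ the image of the multilevel data \eqref{eq:pilot}--\eqref{eq:data} is $\delta$-close to the algorithm's transcript on rotated $\A$. The data cost $O(q\log(q\kappa)\log^2q)$ matvecs.
\end{theorem}

Suppose that an algorithm answers some question about the spectrum of rotated $\A$ correctly with probability $P(\A)$. Then the multilevel data answer it with probability at least $P(\A)-\delta$. The same data serve all questions and all algorithms. In this sense the single schedule \eqref{eq:levels} solves the level selection problem up to logarithmic factors, even against competitors that are not multilevel methods.

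The map is explicit and uses only Gram--Schmidt orthogonalization and Gaussian conditioning. It reproduces the law of the transcript, and not the joint law of the transcript and the eigenvectors.

\section{Proof of the simulation theorem}\label{sec:proof}

\subsection{What an adaptive algorithm measures}
Let $\G=[\mat{g}_1,\dots,\mat{g}_q]$ have independent probes as columns. For a vector of polynomials $\mat{p}\in\R[x]^q$, put $\mat{p}[\G]=\sum_ap_a(\A)\mat{g}_a$. Let $\mat{w}_i^T$ be the $i$th row of $\G$ in an orthonormal eigenbasis of $\A$, so that the $\mat{w}_i$ are independent standard Gaussian vectors in $\R^q$.

Let $\cF$ be the space of symmetric $q\times q$ matrices with entries in $\cP_{2q}$. Its dimension is at most $3q^3$. Define a random linear functional on $\cF$ by
\[
 Y(\F)=\sum_{i=1}^d\mat{w}_i^T\F(\lambda_i)\mat{w}_i .
\]
Then
\begin{equation}\label{eq:moments}
 \E[Y(\F)]=\sum_i\tr\F(\lambda_i),\qquad \var[Y(\F)]=2\sum_i\|\F(\lambda_i)\|_F^2 ,
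\end{equation}
and the inner product of $\mat{p}[\G]$ and $\mat{r}[\G]$ is $Y\bigl(\frac12(\mat{p}\mat{r}^T+\mat{r}\mat{p}^T)\bigr)$.

We write $\mdeg\F$ for the largest degree of any minor of $\F$, of any order. This is the McMillan degree of linear systems theory \cite{Kailath}. A typical member of $\cF$ has $\mdeg\F=2q^2$. The next lemma uses the deferred rotation argument behind Theorem \ref{thm:chewi}, and adds the observation that the algorithm only measures matrix polynomials of much smaller McMillan degree.

\begin{lemma}\label{lem:reduce}
Let $d>2q$. For every $q$-query algorithm there is a randomized procedure, not depending on $\A$, that adaptively requests a bounded number of values $Y(\F)$ and outputs an exact sample of the transcript on rotated $\A$. Whatever answers it receives, every $\F$ in the span of its requests has $\mdeg\F\le2q$.
\end{lemma}

\begin{proof}
The procedure keeps a subspace $\cS\subset\R^d$, initially zero, and a linear map $\iota:\cS\to\R[x]^q$ such that $\mat{v}\mapsto\iota(\mat{v})[\G]$ is an isometry. It handles the query $\mat{v}_t$ in two steps.
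\begin{enumerate}
\item If $\mat{v}_t\notin\cS$, let $\mat{u}$ be its normalized component orthogonal to $\cS$. Orthogonalize $\mat{g}_t=\mat{e}_t[\G]$ against $\iota(\cS)[\G]$ and normalize it. Let $\iota(\mat{u})$ be the corresponding combination of $\mat{e}_t$ and elements of $\iota(\cS)$, and add $\mat{u}$ to $\cS$.
\item Put $\mat{p}_t=\iota(\mat{v}_t)$. Find $\mat{s}\in\cS$ such that $\iota(\mat{s})[\G]$ is the orthogonal projection of $(x\mat{p}_t)[\G]$ onto $\iota(\cS)[\G]$, and let $\gamma$ be the norm of the residual. If $\gamma=0$, answer $\mat{s}$. Otherwise draw a uniform unit vector $\mat{u}'\in\cS^\perp$, set $\iota(\mat{u}')=(x\mat{p}_t-\iota(\mat{s}))/\gamma$, add $\mat{u}'$ to $\cS$, and answer $\mat{s}+\gamma\mat{u}'$.
\end{enumerate}
These steps use $\G$ only through inner products, which are values of $Y$. If the supplied values make a step undefined, the procedure stops. This has probability zero for the true $Y$.

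To see that the law is right, run the algorithm on $\U^T\A\U$ and reveal $\U$ only as needed. Given its restriction to $\cS$, the matrix $\U$ is Haar distributed among the orthogonal extensions of that restriction. Hence $\U\mat{u}$ is a uniform unit vector in $(\U\cS)^\perp$. Step 1 produces this law because $\mat{g}_t$ has not been used before. Likewise, $\U^T$ maps the normalized residual of $\A\U\mat{v}_t$ to a uniform unit vector in $\cS^\perp$, as in step 2. By induction, the transcript and the isometry have the same joint law as the true transcript and $\U|_{\cS}$.

For the degree bound, suppose that $t\le q$ queries were processed, and let $\mat{P}=[\mat{p}_1,\dots,\mat{p}_t]$. All polynomial vectors used are constant linear combinations of the columns of $\mat{\Phi}=[\I,\,x\mat{P}]$. Each $\mat{p}_j$ is a constant vector plus a combination of $x\mat{p}_1,\dots,x\mat{p}_{j-1}$. Therefore $\mat{P}=\mat{C}(\I-x\mat{N})^{-1}$, where $\mat{C}$ and $\mat{N}$ are constant and $\mat{N}$ is strictly upper triangular. Since $\det(\I-x\mat{N})=1$, every minor of $x\mat{P}$ has the form
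\[
 \pm\det\begin{bmatrix}\I-x\mat{N}&\mat{E}\\ x\mat{C}'&\mat{0}\end{bmatrix},
\]
where $\mat{C}'$ consists of rows of $\mat{C}$ and $\mat{E}$ of columns of $\I$. Only the first $t$ columns depend on $x$, so this minor has degree at most $q$. The same then holds for all minors of $\mat{\Phi}$. Every $\F$ in the span of the requests equals $\mat{\Phi}\mat{M}\mat{\Phi}^T$ for a constant symmetric $\mat{M}$, and the Cauchy--Binet formula gives $\mdeg\F\le2q$.
\end{proof}

\subsection{Traces of matrix polynomials}
Suppose that $\F$ is diagonal and $\mdeg\F\le\nu$. At most $\nu/n$ of its entries have degree above $n$, so $\tr\F(x)$ is within $\sqrt{\nu/n}\,\|\F(x)\|_F$ of a polynomial of degree $n$. This case corresponds to independent probes. The following theorem says that mixing the probes changes little.

\begin{theorem}\label{thm:key}
Let $\F$ be a real symmetric $m\times m$ matrix polynomial with $\mdeg\F\le\nu$. For every $\rho>1$ and $n\ge0$ there is $p\in\cP_n$ such that, for all $x\in[-1,1]$,
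\begin{equation}\label{eq:key}
 |\tr\F(x)-p(x)|\le\sqrt{1+2\nu\log\rho}\;\|\F(x)\|_F+\frac{2m\rho^{-n}}{\rho-1}\max_{|y|\le1}\|\F(y)\|_F .
\end{equation}
\end{theorem}

\begin{proof}
Scale $\F$ so that the maximum in \eqref{eq:key} is one. Let $\mat{v}(z)$ be the vector of all minors of $\F(z)$, including the empty minor $1$. By the Cauchy--Binet formula,
\[
 \det\bigl(\I+\F(z)\F(z)^*\bigr)=\|\mat{v}(z)\|_2^2 .
\]
On $[-1,1]$ this is at most $\exp(\|\F\|_F^2)\le e$. For each complex unit vector $\mat{u}$, the polynomial $\mat{u}^*\mat{v}$ has degree at most $\nu$. Theorem \ref{thm:bern} therefore gives
\begin{equation}\label{eq:det}
 \det(\I+\F\F^*)\le e\rho^{2\nu}\qquad\text{on }\partial\Omega_\rho .
\end{equation}

Factor $\I+\F\F^*=\mat{O}\mat{O}^*$ on $\partial\Omega_\rho$ by Theorem \ref{thm:wm}, and set $\mat{H}=\mat{O}^{-1}$. On the boundary we have $\mat{H}\mat{H}^*+(\mat{H}\F)(\mat{H}\F)^*=\I$ almost everywhere. Together with \eqref{eq:det}, the maximum principle for bounded analytic functions yields
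\[
 \|\mat{H}\|_2\le1,\qquad\|\mat{H}\F\|_2\le1,\qquad|\det\mat{O}|^2\le e\rho^{2\nu}\qquad\text{in }\Omega_\rho .
\]
If $\sigma_i\in(0,1]$ are the singular values of $\mat{H}(x)$, it follows that
\begin{equation}\label{eq:defect}
 \|\I-\mat{H}(x)^*\mat{H}(x)\|_F^2\le\sum_i(1-\sigma_i^2)\le-\sum_i\log\sigma_i^2\le1+2\nu\log\rho .
\end{equation}

The function $g(z)=\tr\bigl(\mat{H}(\bar z)^*\mat{H}(z)\F(z)\bigr)$ is analytic in $\Omega_\rho$, bounded there by $m$, and real on $[-1,1]$. For $x\in[-1,1]$ we have
\[
 \tr\F(x)-g(x)=\tr\bigl((\I-\mat{H}(x)^*\mat{H}(x))\F(x)\bigr).
\]
By \eqref{eq:defect} and the Cauchy--Schwarz inequality, this is bounded in absolute value by the first term of \eqref{eq:key}. Taking $p$ to be the Chebyshev truncation of $g$ gives the second term.
\end{proof}

Let $\mat{S}$ be the diagonal matrix indexed by $0\le j\le 2q$ with $S_{jj}=m_k$ for $\ell_{k-1}<j\le\ell_k$.

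\begin{lemma}\label{lem:info}
Let $\mu$ be a nonzero finite positive measure on $[-1,1]$ such that $\mu([-1,1])\|p\|_\infty^2\le3\kappa\int p^2\,d\mu$ on $\cP_{2q}$, and let $\pi_0,\dots,\pi_{2q}$ be its orthonormal polynomials. If $\F\in\cF$, $\mdeg\F\le2q$, and $\tr\F=\sum_ja_j\pi_j$, then
\begin{equation}\label{eq:info}
 \mat{a}^T\mat{S}^{-1}\mat{a}\le\frac12\int\|\F\|_F^2\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Assume that the integral equals one. Applying the hypothesis to each entry of $\F$ gives $\mu([-1,1])\max_{|y|\le1}\|\F(y)\|_F^2\le3\kappa$. For $1\le n\le2q$, use Theorem \ref{thm:key} with $\rho=e^{\beta/n}$. Then $\rho-1\ge\beta/n\ge1/q$, so the second term of \eqref{eq:key} has $L^2(\mu)$ norm at most $2q^2e^{-\beta}\sqrt{3\kappa}\le1$. Consequently
\begin{equation}\label{eq:tail}
 \sum_{j>n}a_j^2\le2\left(1+\frac{4\beta q}{n}\right)+2\le\frac{12\beta q}{n}.
\end{equation}
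For $k\ge2$ we take $n=\ell_{k-1}=2^{k-1}$ and obtain
\[
 \sum_{\ell_{k-1}<j\le\ell_k}a_j^2\le\frac{24\beta q}{2^k}\le\frac{m_k}{2L}.
\]
This also holds for $k=1$, because $(\tr\F)^2\le q\|\F\|_F^2$. Divide by $m_k$ and sum over $k$.
\end{proof}

When $\mu$ is the counting measure of the eigenvalues, \eqref{eq:info} says that a multilevel estimator has the same mean as $Y(\F)$ and at most half its variance. It remains to handle adaptive choices of $\F$ and nonlinear uses of the answers.

\subsection{Removing adaptivity}
Fixed Gaussian experiments are ordered by their information matrices \cite{HansenT}. We need the adaptive form of this fact, a scalar version of which is used in differential privacy \cite{ST}.

\begin{lemma}\label{lem:split}
Suppose that a rule chooses vectors $\mat{a}_1,\dots,\mat{a}_r$, each depending on the earlier answers $y_1,\dots,y_{t-1}$, and that $\sum_t\mat{a}_t\mat{a}_t^T\preceq\mat{S}/2$ for every sequence of answers. Given one sample $\mat{x}\sim\cN(\bth,\mat{S}^{-1})$, and without knowing $\bth$, one can generate answers such that $y_t\sim\cN(\mat{a}_t^T\bth,1)$ conditionally on $y_1,\dots,y_{t-1}$.
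\end{lemma}

\begin{proof}
Put $\mat{S}_0=\mat{S}$ and $\mat{S}_t=\mat{S}_{t-1}-\mat{a}_t\mat{a}_t^T$. Since $\mat{S}_t\succ0$, we have $\alpha_t:=\mat{a}_t^T\mat{S}_{t-1}^{-1}\mat{a}_t<1$. Starting from $\mat{r}_0=\mat{S}\mat{x}$ and using independent standard normals $\xi_t$, define
\[
 y_t=\mat{a}_t^T\mat{S}_{t-1}^{-1}\mat{r}_{t-1}+\sqrt{1-\alpha_t}\,\xi_t,\qquad \mat{r}_t=\mat{r}_{t-1}-y_t\mat{a}_t .
\]
Assume that $\mat{r}_{t-1}\sim\cN(\mat{S}_{t-1}\bth,\mat{S}_{t-1})$ given the earlier answers. Under this conditioning, $y_t$ and $\mat{r}_{t-1}$ are jointly Gaussian, $y_t\sim\cN(\mat{a}_t^T\bth,1)$, and their covariance is $\mat{a}_t$. So $\mat{r}_t$ is independent of $y_t$ and has law $\cN(\mat{S}_t\bth,\mat{S}_t)$, which completes the induction.
\end{proof}

\subsection{Gaussian approximation}
An algorithm may be an arbitrary measurable function of its answers, so we need a central limit theorem in total variation. Such results are known for Wishart matrices \cite{BDER}. The version below follows from the standard method of exponential tilting.

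\begin{lemma}\label{lem:clt}
Let $\mathcal{Q}$ be a $D$-dimensional space of symmetric matrices such that $\|\Q\|_2\le\tau\|\Q\|_F$ for all $\Q\in\mathcal{Q}$, and let $\boldsymbol\xi$ be a standard Gaussian vector. If $0<\delta<1$ and $\tau(D+\log(2/\delta))^{3/2}\le c\delta$, then the random functional $\Q\mapsto\boldsymbol\xi^T\Q\boldsymbol\xi$ on $\mathcal{Q}$ is $\delta$-close to the Gaussian functional with the same mean and covariance.
\end{lemma}

\begin{proof}
Choose a basis with $2\tr(\Q_a\Q_b)=1$ for $a=b$ and $0$ otherwise. Write $\Q(\mat{u})=\sum_au_a\Q_a$ and $X_a=\boldsymbol\xi^T\Q_a\boldsymbol\xi-\tr\Q_a$. Let $R^2=C(D+\log(2/\delta))$ with $C$ large. By choosing $c$ after $C$, we can make $\tau R^3/\delta$ as small as we wish.

Fix $\mat{y}\in\R^D$ with $\|\mat{y}\|\le R$, and put $\boldsymbol\zeta=\mat{y}+i\mat{u}$. The moment generating function of $X$ is $M(\boldsymbol\zeta)=e^{-\tr\Q(\boldsymbol\zeta)}\det(\I-2\Q(\boldsymbol\zeta))^{-1/2}$. If $\|\mat{u}\|\le R$, then $|\tr\Q(\boldsymbol\zeta)^k|\le R^2(2\tau R)^{k-2}$ for $k\ge2$, and so
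\begin{equation}\label{eq:mgf}
 \log M(\boldsymbol\zeta)=\sum_{k\ge2}\frac{2^{k-1}}{k}\tr\Q(\boldsymbol\zeta)^k=\tfrac12\boldsymbol\zeta^T\boldsymbol\zeta+O(\tau R^3).
\end{equation}

For $\|\mat{u}\|>R$, let $b_j$ be the eigenvalues of $\mat{W}\Q(\mat{u})\mat{W}$, where $\mat{W}=(\I-2\Q(\mat{y}))^{-1/2}$. The spectrum of $\mat{W}^2$ lies in $[2/3,2]$, so $\sum_jb_j^2\ge\frac29\|\mat{u}\|^2$ and $|b_j|\le2\tau\|\mat{u}\|$. Concavity of the logarithm gives
\[
 \frac{|M(\boldsymbol\zeta)|}{M(\mat{y})}=\prod_j(1+4b_j^2)^{-1/4}
 \le\bigl(1+16\tau^2\|\mat{u}\|^2\bigr)^{-1/(72\tau^2)}
 \le\Bigl(1+\frac{2\|\mat{u}\|^2}{9R^2}\Bigr)^{-R^2}.
\]
The last step uses $1/(72\tau^2)\ge R^2$ and the fact that $(1+s/a)^{-a}$ decreases in $a$. We have $1+\frac29s^2\ge\frac{11}9s^{4/11}$, and the ball of radius $R$ has volume at most $(10\pi)^{D/2}e^{R^2/10}$. Integrating in polar coordinates, with $4R^2/11\ge2D$, we obtain
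\begin{equation}\label{eq:far}
 (2\pi)^{-D/2}\int_{\|\mat{u}\|>R}\frac{|M(\boldsymbol\zeta)|}{M(\mat{y})}\,d\mat{u}
 \le5^{D/2}e^{R^2/10}(9/11)^{R^2}\le\frac{\delta}{100}.
\end{equation}

In particular $X$ has a continuous density $h$, and Fourier inversion of the tilted law gives
\[
 h(\mat{y})=(2\pi)^{-D}\int M(\boldsymbol\zeta)e^{-\boldsymbol\zeta^T\mat{y}}\,d\mat{u}.
\]
Note that $\frac12\boldsymbol\zeta^T\boldsymbol\zeta-\boldsymbol\zeta^T\mat{y}=-\frac12\|\mat{y}\|^2-\frac12\|\mat{u}\|^2$, and that the standard Gaussian law puts mass at most $\delta/100$ outside the ball of radius $R$. By \eqref{eq:mgf} and \eqref{eq:far}, $h$ is at least $1-\delta/2$ times the standard Gaussian density on that ball. The lemma follows.
\end{proof}

We also use an elementary bound. Suppose that two Gaussian laws on $\R^D$ have equal means and covariances satisfying $(1-\eta)\mat{\Sigma}\preceq\mat{\Sigma}'\preceq(1+\eta)\mat{\Sigma}$ with $\eta\le\frac12$. Their relative entropy is at most $D\eta^2/2$, so Pinsker's inequality bounds their total variation distance by
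\begin{equation}\label{eq:cov}
 \eta\sqrt{D}/2 .
\end{equation}

\subsection{Completing the proof}
Put $\eta=\delta/(5q^{3/2})$. Call a positive measure $\mu$ on $[-1,1]$ \emph{accurate} for $\A$ if
\[
 (1-\eta)\|p\|_{\A}^2\le\int p^2\,d\mu\le(1+\eta)\|p\|_{\A}^2\qquad\text{for all }p\in\cP_{2q}.
\]

\begin{proposition}\label{prop:gauss}
Under the hypotheses of Theorem \ref{thm:main}, let $\mu$ be accurate for $\A$, with orthonormal polynomials $\pi_j$, and put $\theta_j=\tr\pi_j(\A)$ for $0\le j\le2q$. There is a randomized map that sends a sample of $\cN(\bth,2\mat{S}^{-1})$ to an output $(2\delta/5)$-close to the transcript on rotated $\A$. The map depends only on the algorithm, on $\mat{S}$, and on the moments of $\mu$ up to order $4q$.
\end{proposition}

\begin{proof}
The value $Y(\F)$ is the Gaussian quadratic form with matrix $\bigoplus_i\F(\lambda_i)$. Applying \eqref{eq:spread} entrywise shows that these matrices satisfy the hypothesis of Lemma \ref{lem:clt} with $\tau^2=\kappa/d$ and $D\le3q^3$. By \eqref{eq:dim}, $Y$ is $(\delta/5)$-close to the Gaussian functional with moments \eqref{eq:moments}. By \eqref{eq:cov}, that functional is $(\delta/5)$-close to the Gaussian functional $\widetilde Y$ with the same mean and with variance $2\int\|\F\|_F^2\,d\mu$. It therefore suffices to simulate exactly the procedure of Lemma \ref{lem:reduce} with $\widetilde Y$ in place of $Y$.

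Condition on the internal randomness of the procedure. Orthonormalize its requests as they arrive, in the inner product $\int\tr(\F\F')\,d\mu$, and answer dependent requests by linearity. This gives an orthonormal sequence $\F_1,\F_2,\dots$. Let $\mat{a}_t$ be the coefficient vector of $\tr\F_t$ in the basis $\pi_j$. By rotation invariance of Gaussian noise, $\widetilde Y(\F_t)\sim\cN(\mat{a}_t^T\bth,2)$ conditionally on the earlier answers.

For any unit vector $\mat{u}$, the combination $\sum_tu_t\F_t$ has norm one and McMillan degree at most $2q$. Accuracy and \eqref{eq:spread} imply the hypothesis of Lemma \ref{lem:info}, since $(1+\eta)/(1-\eta)\le3$. Hence $\|\mat{S}^{-1/2}\sum_tu_t\mat{a}_t\|^2\le\frac12$ for all unit $\mat{u}$, which is equivalent to $\sum_t\mat{a}_t\mat{a}_t^T\preceq\mat{S}/2$. This holds for every sequence of answers. After division by $\sqrt2$, Lemma \ref{lem:split} generates the answers from one sample of $\cN(\bth,2\mat{S}^{-1})$.
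\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z_i$ be the coordinates of the pilot probe in the eigenbasis of $\A$, and let $\mu$ put mass $z_i^2$ at $\lambda_i$. The pilot data \eqref{eq:pilot} are the moments of $\mu$ up to order $4q$.

Choose a basis of $\cP_{2q}$ that is orthonormal for $\|\cdot\|_{\A}$, and let $\mat{u}_i$ be its vector of values at $\lambda_i$. Then $\sum_i\mat{u}_i\mat{u}_i^T=\I$, and $\|\mat{u}_i\|^2\le\kappa/d$ by \eqref{eq:spread}. Thus
\[
 \E\Bigl\|\sum_iz_i^2\mat{u}_i\mat{u}_i^T-\I\Bigr\|_F^2=2\sum_i\|\mat{u}_i\|^4\le\frac{6q\kappa}{d}.
\]
By Markov's inequality and \eqref{eq:dim}, $\mu$ is accurate except with probability $\delta/5$. Condition on an accurate pilot.

From the level data \eqref{eq:data} we can form
\[
 x_j=\frac1{m_k}\sum_{i=1}^{m_k}\z^{(i,k)T}\pi_j(\A)\z^{(i,k)},\qquad\ell_{k-1}<j\le\ell_k .
\]
The vector $\mat{x}$ has mean $\bth$. Its covariance is block diagonal, with entries $(2/m_k)\tr(\pi_j(\A)\pi_{j'}(\A))$ in block $k$. Every linear combination of the $x_j$ is a Gaussian quadratic form whose matrix is block diagonal with blocks $p(\A)$, $p\in\cP_{2q}$. So Lemma \ref{lem:clt} applies with $\tau^2=\kappa/d$ and $D=2q+1$. Together with accuracy and \eqref{eq:cov}, it shows that $\mat{x}$ is $(2\delta/5)$-close to $\cN(\bth,2\mat{S}^{-1})$.

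Apply the map of Proposition \ref{prop:gauss} to $\mat{x}$, and return an arbitrary output if some step is undefined. The total error is at most $\delta/5+2\delta/5+2\delta/5=\delta$.
\end{proof}

\begin{remark}[Spectra with gaps]
The interval $[-1,1]$ in \eqref{eq:spread} may be replaced by a fixed finite union $E$ of disjoint nondegenerate closed intervals containing the spectrum. The sample sizes then grow by a factor that depends on $E$. Only \eqref{eq:tail} needs a new argument. For $n\ge\beta$, apply Theorem \ref{thm:key} on each component $E_a$ to obtain $p_a\in\cP_n$. By Theorem \ref{thm:bern}, $|p_a|\le e^{O_E(n)}\max_E\|\F\|_F$ on all of $E$. The indicator of $E_a$ is approximated on $E$ at a geometric rate by polynomials $\chi_a$ \cite{Walsh}. With $\deg\chi_a=O_E(n)$, the polynomial $\sum_a\chi_ap_a$ agrees with each $p_a$ on $E_a$ to within $e^{-\beta}\max_E\|\F\|_F$. This proves \eqref{eq:tail}, with a new constant, for degrees above $O_E(\beta)$. For smaller degrees it follows from $\sum_ja_j^2\le q$.
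\end{remark}

\section{Applications and limits}\label{sec:apps}

\subsection{Arbitrary spectra}
Let $\mat{D}$ be the diagonal matrix that lists each zero of $T_{2q+1}$ exactly $r=\lceil2C_0q^9/\delta^3\rceil$ times. Its order $N=(2q+1)r$ does not depend on $d$.

\begin{corollary}\label{cor:pad}
Let $\A$ be any symmetric matrix of any order $d$ with $\|\A\|_2\le1$. The transcript of any $q$-query algorithm on rotated $\A\oplus\mat{D}$ can be reproduced to within $\delta$ from multilevel data that cost $O(q\log(qd)\log^2q)$ matvecs with $\A$.
\end{corollary}

\begin{proof}
By Example \ref{ex:pad}, $\A\oplus\mat{D}$ is $(q,\kappa)$-spread with $\kappa=2(d+N)/r\le2d+4q+2$. Its order $d+N=\kappa r/2$ satisfies \eqref{eq:dim}. A product with $\A\oplus\mat{D}$ takes one product with $\A$.
\end{proof}

Since $\mat{D}$ is known, padding is harmless for many worst-case problems. For example, suppose that some algorithm estimates \eqref{eq:sum} to a given additive error for all matrices of order $d+N$ with spectrum in $[-1,1]$. After subtracting $\tr f(\mat{D})$, the multilevel data achieve the same error for all such matrices of order $d$, with failure probability larger by at most $\delta$. No assumption on $f$ is needed.

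\subsection{Distinguishing two spectra}
For two matrices $\A,\A'$ of the same order, put $\|p\|^2=\frac12(\|p\|_{\A}^2+\|p\|_{\A'}^2)$ and define
\[
 \Delta_n=\sup_{p\in\cP_n,\ \|p\|\le1}|\tr p(\A)-\tr p(\A')|,\qquad
 q^*=\min_{1\le n\le4q}n\,(1+\Delta_n^{-2}).
\]
Up to a constant, $q^*$ is the cost of the best single-level test of degree at most $4q$. We say that an algorithm \emph{distinguishes} the two matrices if it identifies each of them, after rotation, with probability at least $2/3$.

\begin{corollary}\label{cor:test}
The matrices can be distinguished with $O(q^*)$ matvecs. Conversely, suppose that both are $(q,\kappa)$-spread, that $d\ge C\kappa q^9$, and that a $q$-query algorithm distinguishes them. Then $q^*=O(q\log(q\kappa)\log^2q)$.
\end{corollary}

\begin{proof}
For an extremal $p$, the form $\z^Tp(\cdot)\z$ has variance at most $4$ under either matrix, and its two means differ by $\Delta_n$. By Chebyshev's inequality, $\lceil48/\Delta_n^2\rceil$ probes suffice.

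For the converse, suppose that $q^*>C_1L^2\beta q$ for a large constant $C_1$. Then $\Delta_n^2\le2n/q^*\le1$ for $1\le n\le4q$. For $p\in\cP_{2q}$ it follows that
\[
 \bigl|\|p\|_{\A}^2-\|p\|_{\A'}^2\bigr|\le\|p^2\|\le\|p\|_\infty\|p\|\le\sqrt{\kappa/d}\,\|p\|^2 .
\]
So the average $\mu$ of the two counting measures is accurate for both matrices, with $\delta=1/8$. By Proposition \ref{prop:gauss}, the two transcripts are within $1/20$ of the images of $\cN(\bth,2\mat{S}^{-1})$ and $\cN(\bth',2\mat{S}^{-1})$ under one map. By \eqref{eq:cost}, the squared Mahalanobis distance between these laws is
\[
 \tfrac12(\bth-\bth')^T\mat{S}(\bth-\bth')\le\tfrac12\sum_km_k\Delta_{\ell_k}^2\le\frac1{q^*}\sum_km_k\ell_k\le\frac{52}{C_1}.
\]
For large $C_1$ the transcripts are at total variation distance less than $1/3$, a contradiction.
\end{proof}

\subsection{The logarithmic overhead is necessary}
The following lower bound holds for all Krylov designs, including block methods that use inner products between different probes.

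\begin{theorem}\label{thm:lower}
Let $q\ge4$ and let $1\le s\le q/2$ be an integer. There are $\kappa\le q^{Cs}$ and pairs of $(q,\kappa)$-spread matrices $\A_\pm$, of arbitrarily large common order, with two properties.
\begin{enumerate}
\item A $q$-query algorithm identifies each of them, in any rotation, with probability at least $0.95$.
\item For every Krylov design of cost at most $cqs$, the data on rotated $\A_+$ and rotated $\A_-$ are $\frac14$-close.
\end{enumerate}
Hence no such design simulates all $q$-query algorithms on $(q,\kappa)$-spread matrices to within $\frac14$.
\end{theorem}

\begin{proof}
\emph{The matrices.} Let $J=\lfloor q/2\rfloor$ and $x_j=\cos(\pi j/J)$ for $0\le j\le J$. Let $\nu_j=2(-1)^j$, halved for $j=0$ and $j=J$. Discrete orthogonality of Chebyshev polynomials gives
\begin{equation}\label{eq:orth}
 \sum_j\nu_jp(x_j)=0\qquad\text{for all }p\in\cP_{J-1}.
\end{equation}
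Put $\gamma=20J^3$ and $B=(2q+1)(2\gamma)^{4s}$. For a large multiple $a$ of $B$, let $r=sa^2$ and $h=20a$. Set $r_0=r$ and $r_j=Jr$ for $j\ge1$. The matrix $\A_\pm$ has $r_j\pm h\nu_j$ copies of the eigenvalue $x_j$, together with $r/B$ copies of each zero of $T_{2q+1}$. Both matrices have the same order $d\le(J^2+2)r$. By Example \ref{ex:pad} they are $(q,\kappa)$-spread with $\kappa=2(J^2+2)B\le q^{Cs}$.

\emph{The algorithm.} The polynomial
\[
 \phi=\frac1J\Bigl(\tfrac12T_0+T_1+\dots+T_{J-1}+\tfrac12T_J\Bigr)
\]
satisfies $\phi(1)=\|\phi\|_\infty=1$ and vanishes at $x_1,\dots,x_J$. Put $y=x-1$, write $\phi=\sum_{k=0}^Jc_ky^k$, and let $\phi_i=\sum_{k\ge i}c_ky^{k-i}$. Since $\phi_{i+1}$ is a difference quotient of $\phi_i$, Markov's inequality for derivatives gives $\|\phi_i\|_\infty\le J^{2i}$.

Let $\G$ consist of $s$ probes, and set $\mat{e}_t=\mat{0}$ for $t>s$. Define vectors in $\R[x]^s$ by
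\[
 \mat{b}_1=\mat{e}_1,\qquad\mat{b}_{t+1}=\mat{e}_{t+1}+\gamma y\,\mat{b}_t,\qquad
 \mat{p}_t=\sum_{k=0}^Jc_k\gamma^{-k}\mat{b}_{t+k}\quad(1\le t\le s).
\]
Computing all the $\mat{b}_t[\G]$ for $t\le s+J$ takes $s+J-1\le q$ matvecs. Unrolling the recurrence gives
\[
 \mat{p}_t=\phi\,\mat{b}_t+\sum_{i\ge1}\gamma^{-i}\phi_i\,\mat{e}_{t+i}.
\]
So $\mat{P}=[\mat{p}_1,\dots,\mat{p}_s]$ equals $\phi\,[\mat{b}_1,\dots,\mat{b}_s]$ plus a matrix of norm at most $\epsilon=1/(10J)$ on $[-1,1]$. In particular,
\[
 \|\mat{P}(1)-\I\|_2\le\epsilon,\qquad\|\mat{P}(x_j)\|_2\le\epsilon\ \ (j\ge1),\qquad\max_{|x|\le1}\|\mat{P}(x)\|_2\le(2\gamma)^s .
\]
The algorithm computes $Z=\sum_t\|\mat{p}_t[\G]\|^2$. Its mean and variance are given by \eqref{eq:moments} with $\F=\mat{P}\mat{P}^T$. For large $a$, the two means differ by at least
\[
 2h\bigl((1-\epsilon)^2s-2J\epsilon^2s\bigr)\ge1.5\,hs,
\]
and each variance is at most
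\[
 2\bigl(2r(1+\epsilon)^4s+2J^2r\epsilon^4s+rs\bigr)\le9rs .
\]
By Chebyshev's inequality, a threshold at the midpoint errs with probability at most $16r/(h^2s)=0.04$.

\emph{Krylov designs.} Fix depths $n_1,\dots,n_K$ with sum at most $cqs$. There are finitely many choices, so we may let $a\to\infty$ for each one. After the random rotation, the law of the computed vectors given their Gram matrix does not depend on the matrix. The Gram matrix consists of the moments $\sum_xx^k(\mat{W}_x)_{ii'}$ with $k\le n_i+n_{i'}$. Here $x$ runs over the distinct eigenvalues, and the $\mat{W}_x$ are independent $K\times K$ Wishart matrices whose degrees of freedom are the multiplicities.

By Lemma \ref{lem:clt} and \eqref{eq:cov}, at a cost of $o(1)$ in total variation we may replace the entries with $i\le i'$ by independent Gaussians whose variances are the same for $\A_+$ and $\A_-$. The off-diagonal entries have mean zero for both matrices. If $2n_i<J$, the observed diagonal moments of probe $i$ also have equal means, by \eqref{eq:orth}. Any other probe contributes at most
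\[
 \sum_j\frac{(2h\nu_j)^2}{2r_j}\le\frac{10h^2}{r}=\frac{4000}{s}
\]
to the squared Mahalanobis distance. There are at most $2cqs/J\le6cs$ such probes. For small $c$ and large $a$, the total variation distance is therefore at most $\frac14$.

Finally, the two transcripts of the algorithm above are at distance at least $0.9$. A simulation to within $\frac14$ would put them at distance at most $\frac34$.
\end{proof}

Taking $s=\lfloor q/2\rfloor$ shows that the order $q^2$ in Theorem \ref{thm:chewi} cannot be improved for unrestricted spectra. Together, Theorems \ref{thm:chewi}, \ref{thm:main}, and \ref{thm:lower} show that for $\kappa\ge q^C$ and large $d$, the least cost of a Krylov design that simulates all $q$-query algorithms on $(q,\kappa)$-spread matrices is
\[
 q\cdot\min\{q,\log\kappa\},
\]
up to a factor $O(\log^3q)$.

\section{Conclusion}\label{sec:conclusion}
On large matrices with spread spectra, one fixed multilevel design reproduces the behavior of every adaptive matrix-vector algorithm at nearly the same cost. Block methods, deflation, and adaptive restarts can save only logarithmic factors there, whatever spectral quantity is sought. Lower bounds for adaptive algorithms reduce to calculations with independent Gaussian observations.

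The main open question is whether the dimension condition \eqref{eq:dim} can be relaxed until $q$ is nearly proportional to $d$. Lemma \ref{lem:reduce} needs only $d>2q$ and Theorem \ref{thm:key} does not involve $d$, but our removal of adaptivity relies on Gaussian approximation. For the same reason, Theorem \ref{thm:main} does not apply, without padding, to a spectrum with a few well-separated outliers. It would also be interesting to close the remaining factor of $\log^3q$.

\end{document}
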